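# A General Reduction from Multi-fidelity Bayesian Optimization to Online Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a cheap simulator help us optimize an expensive function if we do not know in what way the simulator is wrong? A coarse model of a robot, for instance, may be off by a constant, by a smooth trend, or by a few narrow spikes. Existing regret guarantees typically need the joint prior across fidelities or a bound on the bias, or else grow polynomially with the number of candidate models. We study the additive model used by Song, Chen and Yue, in which each low fidelity is a Gaussian process target plus an independent bias, and we allow the bias to be arbitrary. We prove that optimization then reduces to online regression of the bias. Given a regression oracle with cumulative squared error $\mathrm{Est}$, our polynomial-time algorithm MF-Anneal has regret $\tilde O(\sqrt{T\,\mathrm{Est}})$ over $T$ target queries, plus the price of reading the simulator. The bound involves no eluder dimension and is polylogarithmic in the size of the domain. It gives regret $\tilde O(\sqrt{T\log|\mathcal H|})$ for every finite class $\mathcal H$ of biases. It also shows that not knowing which of $M$ Gaussian bias models is correct adds only $\log M$ to the information gain. Without independence, no such reduction exists.

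## 1 Introduction

Engineers who tune a controller or design a material usually have a simulator as well as a real experiment. The simulator can be run over much of the design space, while only a few real trials are affordable. Multi-fidelity Bayesian optimization aims to spend these trials on what the simulator gets wrong.

The difficulty is that we rarely know what that is. Song et al. (2019) pose the problem for a joint distribution across fidelities that may be unknown, and fit an additive model of it in their experiments. Their algorithm and regret bound, however, take this distribution as an input. Learning it during optimization is risky: a fitted model that underrates the optimum steers the queries away from the one place that would expose the mistake. The usual remedy is to explore wherever some plausible model is optimistic, and its cost grows polynomially with the number of models or with their eluder dimension.

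In this paper, we show that the additive model makes this remedy unnecessary. The target is random and the bias is independent of it, so the bias cannot be aimed at the optimum. Our algorithm, MF-Anneal, preserves this protection while the bias is being learned. Our contributions are as follows.

- We formulate multi-fidelity optimization with an arbitrary independent bias (§3), and give an algorithm that learns the bias through any online regression oracle (§4).
- We prove a regret bound governed by the error of the oracle, which the algorithm need not know. We derive guarantees for unknown Gaussian dependence and for arbitrary function classes, and show that independence cannot be dropped (§5).
- We evaluate the bound on examples, including biases for which the usual bandit bounds are vacuous (§6).

## 2 Background and Related Work

We first fix notation and then review the closest results.

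### 2.1 Background on Gaussian Processes

On a finite set $\mathcal X$, a Gaussian process (GP) is a Gaussian vector indexed by $\mathcal X$, and we identify a kernel with its matrix. The maximum information gain of a kernel $\Sigma$ is

$$\gamma_T(\Sigma)=\max_{x_1,\dots,x_T\in\mathcal X}\tfrac12\log\det\big(I+[\Sigma(x_s,x_t)]_{s,t\le T}\big).$$

It is monotone in the semidefinite order, and $\gamma_T(a\Sigma)\le a\gamma_T(\Sigma)$ for $a\ge1$. With a known prior of kernel $\Sigma$, GP-UCB has regret $\tilde O(\sqrt{T\gamma_T(\Sigma)})$ (Srinivas et al., 2010).

### 2.2 Optimization with Imperfect Models

**Multi-fidelity Bayesian optimization.** MF-GP-UCB (Kandasamy et al., 2016) requires a uniform bound on each bias. Fiegel et al. (2020) adapt to unknown bounds, but their rates still depend on the size of the bias, however simple its shape. The additive model appears in Poloczek et al. (2017) and Song et al. (2019). It differs from the autoregressive model of Kennedy and O'Hagan (2000), where the discrepancy is independent of the simulator. Lu et al. (2026) analyze an autoregressive model with an unknown linear link, and Chen and Tong (2026) model a target and a cheap predictor as a two-output GP. Mikkola et al. (2023) limit the harm done by an unreliable source, assuming a known joint kernel.

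**Unknown priors and biased data.** For $M$ candidate priors, Ziomek et al. (2025) obtain regret of order $\sqrt{MT\gamma}$ up to logarithms, where $\gamma$ is the largest information gain among the candidates. Sandberg and Haghir Chehreghani (2025) use a hyperprior-weighted gain, but their bound remains polynomial in $M$. These works allow the prior of the target to be unknown. We keep it known, and obtain $\log M$ together with the gain of the true candidate. Cheung and Lyu (2024) show that offline data cannot safely improve on UCB without a bias bound. Their result concerns fixed reward vectors, whereas our bounds average over the target.

**Bandits with general function classes.** SquareCB (Foster and Rakhlin, 2020) turns a regression oracle into regret $O(\sqrt{nT\,\mathrm{Est}})$ on $n$ actions. The factor $n$ can be replaced by the eluder dimension (Russo and Van Roy, 2013) or controlled through the decision-estimation coefficient (Foster et al., 2021). Some such factor is necessary in general, and it is exponential in the dimension even for simple ReLU networks (Dong et al., 2021). Our theorem replaces it by a polylogarithm. Kannan et al. (2018) found that random contexts remove the need to explore in linear bandits. Here the randomness is a single draw of the objective, and the function class is arbitrary.

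**Ideas used in our algorithm.** Revealing a random vector through Gaussian increments is stochastic localization (Eldan, 2013), and perturbing a simulator is domain randomization (Tobin et al., 2017). Fitting a model on a mixture of an exploration distribution and its own recommendations follows Ross and Bagnell (2012). We also use a slow cooling schedule (Kalai and Vempala, 2006) and a safeguard in the style of conservative bandits (Wu et al., 2016).

## 3 Problem Statement

We use the cost and regret model of Song et al. (2019).

**Payoff function and auxiliary functions.** The domain $\mathcal X$ has $n\ge2$ points. We maximize a payoff function $f=f_m$ with the help of lower fidelities $f_1,\dots,f_{m-1}$. The action $\langle x,\ell\rangle$ costs $\lambda_\ell$ and returns $f_\ell(x)$ plus independent Gaussian noise. The noise variance is $1$ at the target fidelity. At the other fidelities it is known and may be zero.

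**Joint distribution on multiple fidelities.** We are given a centered multi-output GP $(f^0_1,\dots,f^0_{m-1},f)$, called the *nominal model*. The kernel $k$ of $f$ satisfies $k(x,x)\le1$ and is otherwise arbitrary. The actual fidelities are

$$f_\ell=f^0_\ell+\varepsilon_\ell,\qquad \ell<m.$$

The additive model is the case $f_\ell^0=f$.

**Assumption 1.** The bias $\varepsilon=(\varepsilon_1,\dots,\varepsilon_{m-1})$ is independent of the nominal process and of the noise.

The law of the bias is unknown. It need not be Gaussian, small or smooth, and any fixed function is allowed.

**Objective.** A policy $\pi$ chooses actions of total cost at most $\Lambda$. If its target queries are $x_1,x_2,\dots$, its regret is

$$R(\pi,\Lambda)=\frac{\Lambda}{\lambda_m}f^*-\sum_t f(x_t),\qquad f^*=\max_x f(x).$$

We write $\mathrm{gap}(x)=f^*-f(x)$. Expectations include the draw of $f$.

**Remarks.** The simplest case is a *tabulated simulator*: the additive model with one noiseless low fidelity, evaluated once at every point. We then hold the table $f+\varepsilon_1$, and each target query gives a noisy value of $\varepsilon_1$. This case already contains the main difficulty.

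## 4 The MF-Anneal Framework

MF-Anneal (Algorithm 1) has an exploration phase at the low fidelities, followed by an optimization phase at the target fidelity.

**Exploration phase.** We query a fixed list $\mathcal L$ of low-fidelity actions, of total cost $\Lambda_{\mathcal L}$. This leaves $T=\lfloor(\Lambda-\Lambda_{\mathcal L})/\lambda_m\rfloor$ target queries, and we assume $T\ge2$.

The observations are $\mathbf y=\mathbf y^0+\varepsilon_{\mathcal L}$, where $\mathbf y^0$ is what the nominal model would have returned. Choose matrices $\mathsf M,\mathsf M'$ with $h:=\mathbb E[f\mid\mathbf y^0]=\mathsf M\mathbf y^0$ and $\mathbb E[\mathbf y^0\mid h]=\mathsf M'h$. The algorithm computes the surrogate $g=\mathsf M\mathbf y$ and the remaining data $\omega=\mathbf y-\mathsf M'g$. With $r=f-h$ and $b=\mathsf M\varepsilon_{\mathcal L}$, we have

$$f=h+r,\qquad g=h+b,\qquad d:=g-f=b-r. \tag{1}$$

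Here $h\sim\mathcal N(0,K)$ for a known $K\preceq k$. The Gaussian vectors $r$ and $\mathbf y^0-\mathsf M'h$ are uncorrelated with $h$. By Assumption 1, **$h$ is therefore independent of $(b,r,\omega)$**.

Let $s_{\mathcal L}^2=\max_x\operatorname{Var}r(x)$ be the largest nominal posterior variance. For a tabulated simulator we take $\mathsf M=\mathsf M'=I$, so that $h=f$, $d=\varepsilon_1$ and $s_{\mathcal L}=0$.

**Optimization phase.** Define the parameters

$$L=\lceil20\log(nT)\rceil,\quad \beta_i=T^{-1/2}(1+1/L)^{i-1},\quad \rho_j=1-(1-L^{-2})^j,\quad J=L^3,$$

and the Gibbs distribution $G_\beta(x\mid u)=e^{\beta u(x)}/\sum_{x'}e^{\beta u(x')}$. Round $i$ starts from a point $z_i$ that is approximately a sample from $G_{\beta_i}(\cdot\mid h)$. It produces such a sample at the next temperature.

> **Algorithm 1: MF-Anneal** (halts once $T$ target queries have been made)
>
> 1. Query $\mathcal L$ and compute $g,\omega$. Draw $z_1$ uniformly and set $v=-\infty$.
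> 2. For $i=1,2,\dots$ while $\beta_i\le\sqrt T$:
>    - Set $v_i=v$. Query $z_i$ exactly $\lceil\beta_i^2\rceil$ times, with average $\bar y$. If $\bar y-L/\beta_i>v$, set $v=\bar y-L/\beta_i$ and $\hat x=z_i$.
>    - Set $\mu=\text{Anneal}(z_i,\beta_i)$ and draw $z_{i+1}\sim G_{\beta_{i+1}}(\cdot\mid\mu)$.
>    - *Safeguard:* leave the loop as soon as $\sum_t(v_i-y_t)$, summed over the observations of this round, exceeds $LT/\beta_i$.
> 3. Spend the remaining queries on $\hat x$.

An estimate of $d$ can mislead us in two ways. If it overrates a point, that point gets queried and the error is charged to the oracle. If it underrates the optimum, the error may go unnoticed. An estimate fitted at maximizers of prior samples avoids the second problem, because the true maximizer is one more such sample. This argument fails once the queries depend on $g$.

Algorithm 2 therefore reveals $g$ in small increments and fills in the unrevealed part with prior noise. Each increment is small enough that the previous query distribution still covers the likely maximizers.

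For fixed $z$ and $\beta$, write $u^\circ=u-u(z)$ for any vector $u$. With $u\sim\mathcal N(\mu,(1-\rho_j)K)$, define

$$W_j[\mu]=\mathbb E\,G_\beta(z\mid u),\qquad q_j[\mu](x)=\frac{\mathbb E[G_\beta(z\mid u)\,G_\beta(x\mid u)]}{W_j[\mu]}. \tag{2}$$

Thus $q_j[\mu]$ is the law of a second Gibbs sample from $u$, given that the first was $z$. Adding a constant to $\mu$ changes neither quantity.

> **Algorithm 2: Anneal$(z,\beta)$**
>
> 1. Draw a fresh Brownian bridge $B$ with $\operatorname{Cov}(B(s),B(t))=(\min\{s,t\}-st)K$. Set $Y_j=\rho_jg+B(\rho_j)$, $\tilde g=Y_1/\rho_1$ and $\mu_0=0$.
> 2. For $j=1,\dots,J$, define for every hypothesis $\hat d\in\mathbb R^{\mathcal X}$
> $$\mu_j[\hat d]=\min\Big\{\mu_{j-1}+\big(Y_j-Y_{j-1}-(\rho_j-\rho_{j-1})\hat d\big)^\circ,\ \big(Y_j-\rho_j\hat d\big)^\circ\Big\},$$
> $$\nu_j[\hat d]=\tfrac13\Big(\mathbf 1_z+q_{j-1}[\mu_{j-1}]+q_j\big[\mu_j[\hat d]\big]\Big).$$
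> Set $\hat d_j=\text{Fit}(\nu_j[\cdot],\beta)$ and $\mu_j=\mu_j[\hat d_j]$.
> 3. Return $\mu_J$.

Here $\mathbf 1_z$ is the point mass at $z$, and the minimum is coordinatewise. Its first argument corrects only the newest increment. Its second removes earlier overestimates.

**Fitting the bias.** Algorithm 3 runs the oracle until a test certifies its accuracy. This test is why the error of the oracle need not be known. Fit uses a target observation $y$ at $x$ only through the residual $g(x)-y$, which is $d(x)$ plus noise.

> **Algorithm 3: Fit$(\nu[\cdot],\beta)$.** Start with $N=\lceil\beta\sqrt T\rceil$.
>
> 1. Start a fresh oracle with input $(\tilde g,\omega)$. For $t=1,\dots,N$, obtain its hypothesis $\hat d^{(t)}$, clipped to $\tilde g\pm L^2$. Query $x\sim\nu[\hat d^{(t)}]$ and give the oracle $x$ and the residual.
> 2. Let $\theta=N/(T\beta^2)$. For each scale $a\in\{\sqrt\theta,2\sqrt\theta,4\sqrt\theta,\dots\}$ with $a\le L^2$, draw $\lceil La^2/\theta\rceil$ independent pairs $(t,x)$, with $t$ uniform in $\{1,\dots,N\}$ and $x\sim\nu[\hat d^{(t)}]$. Query each $x$ exactly $\lceil8L/a^2\rceil$ times. The test passes if every average residual is within its scale $a$ of $\hat d^{(t)}(x)$.
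> 3. If the test passes or $N=T$, return $\hat d^{(t)}$ for a fresh uniform $t$. Otherwise replace $N$ by $\min\{2N,T\}$ and go to step 1.

**Computation.** Sampling from (2) amounts to sampling $\vartheta\in\mathbb R^n$ from a density proportional to $e^{-|\vartheta|^2/2}G_\beta(z\mid\mu+\sqrt{1-\rho_j}K^{1/2}\vartheta)$. Its negative logarithm is $1$-strongly convex and $(1+\beta^2)$-smooth. It can thus be sampled to total variation $T^{-2}$ in time $\mathrm{poly}(n,T)$ (Dwivedi et al., 2019). At most $T$ samples are used, so the approximation changes the expected regret by at most a logarithmic term.

## 5 Theoretical Analysis

We first define the error of an oracle and then state the results. Throughout, $\tilde O$ hides a factor $CL^C$ for an absolute constant $C$. All proofs are in the Appendix.

### 5.1 Regression Error

**Definition 1 (Regression oracle).** An oracle receives $(\tilde g,\omega)$. At each step $t$ it outputs $\hat d^{(t)}\in\mathbb R^{\mathcal X}$. It is then shown a point $x_t$ and the value $d(x_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussians.

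**Definition 2 (Regression error).** The oracle has error $\mathrm{Est}\ge1$ if the following holds with probability at least $1-T^{-2}$ over $(d,\tilde g,\omega)$. With this triple held fixed, for every adaptive choice of the points,

$$\mathbb E\sum_{t=1}^T\big(\hat d^{(t)}(x_t)-d(x_t)\big)^2\le\mathrm{Est}.$$

This is the usual guarantee of online regression. It concerns only the points presented, and requires no confidence intervals.

### 5.2 Regret Analysis

**Theorem 3.** *Under Assumption 1, for every nominal model, every list $\mathcal L$ and every oracle with error $\mathrm{Est}$,*

$$\mathbb E\sum_{t=1}^T\mathrm{gap}(x_t)=\tilde O\Big(\sqrt{T\,\mathrm{Est}}+Ts_{\mathcal L}\Big).$$

*Consequently,*

$$\mathbb E\,R(\text{MF-Anneal},\Lambda)=\tilde O\Big(\sqrt{T\,\mathrm{Est}}+Ts_{\mathcal L}+\Lambda_{\mathcal L}/\lambda_m\Big).$$

The last two terms are the price of reading the simulator. They do not depend on the bias and can be computed in advance. The first term depends on the problem only through the difficulty of regression. Recommending a uniformly chosen past query gives simple regret $\tilde O(\sqrt{\mathrm{Est}/T}+s_{\mathcal L})$.

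Regression oracles can be aggregated at logarithmic cost, and Theorem 3 transfers this property to optimization.

**Corollary 4 (Unknown dependence).** *Let $\mathcal C$ be a countable family of Gaussian laws for $\varepsilon$, with arbitrary means and arbitrary covariances across points and fidelities. Let $w_c>0$ be weights summing to one, and let $k_c$ be the covariance of $f$ given $\mathbf y$ under law $c$. There is a single oracle with which MF-Anneal has both of the following guarantees.*

1. *If the bias has law $c\in\mathcal C$, then*
$$\mathbb E R=\tilde O\Big(\sqrt{T\big(1+\gamma_T(k_c)+\log(1/w_c)\big)}+Ts_{\mathcal L}+\Lambda_{\mathcal L}/\lambda_m\Big).$$
2. *For every bias satisfying Assumption 1,*
$$\mathbb E R=\tilde O\Big(\sqrt{T(1+\gamma_T(k))}+Ts_{\mathcal L}+\Lambda_{\mathcal L}/\lambda_m\Big).$$

A learner who knew $c$ could condition on $\mathbf y$ and run GP-UCB, incurring $\tilde O(\sqrt{T\gamma_T(k_c)})$ on its target queries. With $M$ equally weighted candidates and $s_{\mathcal L}\le T^{-1/2}$, part 1 matches this bound with $1+\log M$ added to the information gain. Part 2 recovers the single-fidelity bound, plus the price of the simulator, even when every candidate is wrong.

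**Corollary 5 (Arbitrary function classes).** *Consider a tabulated simulator and a finite class $\mathcal H\subset\mathbb R^{\mathcal X}$. There is an oracle such that, for every fixed bias $\varepsilon_1$,*

$$\mathbb E R=\tilde O\Big(\sqrt{T(1+\log|\mathcal H|)}+T\min_{u\in\mathcal H}\|\varepsilon_1-u\|_\infty+n\lambda_1/\lambda_m\Big).$$

Finally, it is independence that removes the factor $n$ from the SquareCB bound.

**Proposition 6 (Independence is necessary).** *For all sufficiently large $n$ and all $T\ge2$, there are a centered GP $f$ with variances at most one and a table $g$, dependent on $f$, with the following properties. The table differs from $f$ at exactly one point. Every policy that sees $g$ and knows the joint law has*

$$\mathbb E\sum_{t=1}^T\mathrm{gap}(x_t)=\Omega\big(\min\{T,\sqrt{nT}\}/\log n\big).$$

The discrepancy in this example has regression error $\tilde O(1)$. The lower bound also applies to policies with no simulator, and hence to independent biases of sufficiently large variance. Since $\gamma_T(k)=\tilde O(n)$, the term $\sqrt{T\gamma_T(k_c)}$ in Corollary 4 cannot be improved in general beyond logarithmic factors.

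## 6 Examples

The following examples are analytic. In §6.1 and §6.2 the simulator is tabulated, and we omit its cost $\tilde O(n\lambda_1/\lambda_m)$.

### 6.1 Gaussian Biases of Unknown Form

Here $k_c$ is dominated by the covariance of the bias. Take $M$ candidates that include a random constant shift and kernels of various smoothness. If the shift is correct, then $k_c$ has rank at most one and the regret is $\tilde O(\sqrt{T\log M})$. If a candidate with kernel $\Sigma$ is correct, the same algorithm has regret $\tilde O(\sqrt{T(\gamma_T(\Sigma)+\log M)})$. Both bounds hold however rough the target is.

### 6.2 Biases That Are Hard to Explore

Suppose the bias is bounded by one and supported on $S\ge1$ unknown points. This class has eluder dimension of order at least $n$. It has a $1/T$-net of log-size $O(S\log(nT))$, so the regret is $\tilde O(\sqrt{ST})$.

Likewise, let the bias be a ReLU network of fixed depth with $P\ge2$ bounded parameters and bounded inputs. A net of log-size $O(P\log(PT))$ gives regret $\tilde O(\sqrt{TP\log P})$. The oracle that enumerates such a net need not be efficient.

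### 6.3 A Noisy Simulator

In the additive model with unit noise at fidelity 1, let $\mathcal L$ consist of $N$ points chosen successively by largest nominal posterior variance. Then $s_{\mathcal L}^2\le4\gamma_N(k)/N$ by (9) below. The price of the simulator is $\tilde O(N\lambda_1/\lambda_m+T\sqrt{\gamma_N(k)/N})$, and $N$ can be chosen to minimize it.

## 7 Conclusion

When the bias of a simulator is independent of a Gaussian target, optimizing the target is no harder than predicting the bias online, up to logarithmic factors and the price of reading the simulator. The joint distribution across fidelities need not be known, or even Gaussian.

Our result assumes a finite domain and a known nominal model, and it fixes the low-fidelity queries in advance. The logarithmic factors are large and have not been optimized. Choosing the low-fidelity queries adaptively, and learning the target kernel as well, remain open.

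## Appendix A. Proofs for §5

### A.1 Notation and Cited Facts

For a distribution $q$ on $\mathcal X$, let $\|u\|_q^2=\sum_xq(x)u(x)^2$. We write $u^\pm=\max\{\pm u,0\}$. The Hellinger distance is given by $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$. Besides standard Gaussian tail bounds, we use five facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** A real log-concave random variable $X$ satisfies $\mathbb P(|X|>Ct\,\mathbb E|X|)\le e^{-t}$ for $t\ge1$, with $C$ absolute (Borell, 1974).
- **(F3)** If $U\sim\mathcal N(0,\eta\Sigma)$ and $U'\sim\mathcal N(0,(1-\eta)\Sigma)$ are independent, then $\|\mathbb E[\phi(U+U')\mid U]\|_{L^{1+t}}\le\|\phi(U+U')\|_{L^{1+\eta t}}$ for $t>0$ (Nelson, 1973).
- **(F4)** On any sequence of features $a_t$ and outcomes $|o_t|\le Y$, the cumulative square loss of the Vovk–Azoury–Warmuth forecaster exceeds that of any linear predictor $\vartheta$ by at most $|\vartheta|^2+Y^2\log\det(I+\sum_ta_ta_t^\top)$ (Cesa-Bianchi and Lugosi, 2006, §11.8).
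- **(F5)** Suppose that at each step the outcome and all expert predictions lie in an interval of length $Y$. The cumulative square loss of exponential weights, with rate $1/(2Y^2)$ and prior $w$, exceeds that of expert $c$ by at most $2Y^2\log(1/w_c)$ (ibid., §3.3).

### A.2 Three Lemmas on Gibbs Distributions

We drop the subscript of $G_\beta$ when it is clear. The first lemma shows that conditioning on a Gibbs sample is stable under a shift $D$. The decreases need to be small only under the old query distribution, and the increases only under the new one.

**Lemma 7.** *Fix $z$, $\beta$ and a Gaussian vector $u$. For $D$ with $D(z)=0$, define*

$$\varphi_D(u,x)=\sqrt{G(z\mid u+D)\,G(x\mid u+D)}.$$

*With the norm $\|\varphi\|^2=\sum_x\mathbb E\varphi(u,x)^2$, let $W_D=\|\varphi_D\|^2$ and $q_D(x)=\mathbb E\varphi_D(u,x)^2/W_D$. Then*

$$W_{D'}\le W_D\exp\big(-\beta\langle q_D,D'-D\rangle\big), \tag{3}$$

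$$\min\Big\{1,\frac{\|\varphi_D-\varphi_0\|}{\|\varphi_0\|}\Big\}\le8\beta\big(\|D^-\|_{q_0}+\|D^+\|_{q_D}\big). \tag{4}$$

*Proof.* Rescale so that $\beta=1$. The function $G(z\mid\cdot)$ is log-concave, so $W_D=\mathbb E\,G(z\mid u+D)$ is log-concave in $D$ by (F1). The gradient of $\log W_D$ is $\mathbf 1_z-q_D$, which gives (3).

Next let $V\ge0$ satisfy $V(z)=0$ and $a:=\|V\|_{q_0}\le1$. We claim that

$$\|\varphi_{-V}-\varphi_0\|\le4a\|\varphi_0\|. \tag{5}$$

Split $V$ into $V_1=\min\{V,1\}$ and $V_2=(V-1)^+\le V^2/4$. For $t\in[0,1]$,

$$\partial_t\log\varphi_{-tV_1}(u,x)=\langle G(\cdot\mid u-tV_1),V_1\rangle-V_1(x)/2.$$

Expanding the square gives $\sum_x(\partial_t\varphi_{-tV_1})^2=\frac14\sum_x\varphi_{-tV_1}^2V_1(x)^2$. Subtracting $tV_1$ lowers the normalizing sum of $G$ by a factor of at most $e$, so $\varphi_{-tV_1}\le e\varphi_0$. Integrating over $t$ yields $\|\varphi_{-V_1}-\varphi_0\|\le\frac e2a\|\varphi_0\|$.

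The same comparison shows that $W_0\le W_{-V_1}\le eW_0$, and that $\varphi_{-V_1}^2\le e\varphi_0^2$ wherever $V>1$. Hence $s:=\langle q_{-V_1},V_2\rangle\le ea^2/4\le1$. By (3), $W_{-V}\le e^sW_{-V_1}$. Also $\varphi_{-V}\ge e^{-V_2/2}\varphi_{-V_1}$, so $\langle\varphi_{-V},\varphi_{-V_1}\rangle\ge(1-s/2)W_{-V_1}$. Therefore

$$\|\varphi_{-V}-\varphi_{-V_1}\|^2\le(e^s-1+s)W_{-V_1}\le\tfrac34e^2a^2W_0.$$

Since $(1+\sqrt3)e/2<4$, this proves (5).

For (4), put $a=\|D^-\|_{q_0}$ and $a'=\|D^+\|_{q_D}$. We may assume $a+a'\le1/8$. Apply (5) to $u$ with $V=D^-$, and to $u+D$ with $V=D^+$. Both applications end at $\varphi_{-D^-}$, so

$$\|\varphi_D-\varphi_0\|\le4a\|\varphi_0\|+4a'\big(\|\varphi_0\|+\|\varphi_D-\varphi_0\|\big).$$

Rearranging gives (4). ∎

The second lemma shows that a small increment rarely raises a probability by much, even a tiny probability.

**Lemma 8.** *Take $\eta=L^{-2}$ in (F3), and let $0\le\phi\le1$. Then $\Phi=\mathbb E[\phi(U+U')\mid U]$ satisfies $\mathbb E(\Phi-e\,\mathbb E\Phi)^+\le e^{-L}$.*

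*Proof.* Let $p=\mathbb E\Phi$, which we may assume is positive. Fact (F3) with $t=L$ gives $\mathbb E\Phi^{L+1}\le(\mathbb E\phi^{1+1/L})^L\le p^L$. Thus $\mathbb E[\Phi\mathbf 1\{\Phi>ep\}]\le\mathbb E\Phi^{L+1}/(ep)^L\le e^{-L}$. ∎

**Lemma 9.** *For all $u,u'$, and $\beta'=(1+1/L)\beta$,*

$$\mathsf H\big(G_\beta(\cdot\mid u),G_\beta(\cdot\mid u')\big)\le\beta\|u-u'\|_\infty,$$

$$\mathsf H\big(G_{\beta'}(\cdot\mid u),G_{\beta'}(\cdot\mid u')\big)\le7\,\mathsf H\big(G_\beta(\cdot\mid u),G_\beta(\cdot\mid u')\big).$$

*Proof.* Along the segment from $u$ to $u'$, the vector $\sqrt{G_\beta}$ moves at speed $\beta/2$ times the Gibbs standard deviation of $u'-u$. This gives the first bound.

The vector $\sqrt{G_{\beta'}}$ is obtained by raising each entry of $\sqrt{G_\beta}$ to the power $1+1/L$ and normalizing. The first operation is $2$-Lipschitz, and its output has squared norm at least $n^{-1/L}\ge1/e$. Normalization is $2\sqrt e$-Lipschitz on such vectors, and $4\sqrt e<7$. ∎

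### A.3 Analysis of Fit

**Standing conventions for §A.3–A.5.** We condition on $(b,r,\omega)$, which leaves $h\sim\mathcal N(0,K)$, and set

$$\tau=\sqrt{\mathrm{Est}/T}+\|r\|_\infty\ge T^{-1/2}.$$

In a given round, let $\Gamma$ be the event that the bound of Definition 2 holds and $\|\tilde g-d\|_\infty\le L^2$. On $\Gamma$, clipping cannot increase the error, and all hypotheses are within $2L^2$ of $d$.

Until the last step of §A.5, we assume that $\tau\le1$ and $\mathbb P(\Gamma^c)\le1/T$. We consider only $T^{-1/2}\le\beta\le1/\tau$. In particular $\beta\le\sqrt T$ and $1/T\le\beta\tau\le1$.

**Lemma 10.** *Condition on everything that precedes a call to Fit, including $h$ and the bridge, and suppose that $\Gamma$ holds.*

1. *The output satisfies $\mathbb E\|b-\hat d\|^2_{\nu[\hat d]}\le\alpha$ for a deterministic $\alpha=\tilde O(\tau/\beta)$.*
2. *Suppose $\langle\nu[\hat d],\mathrm{gap}\rangle\le a_1/\beta+a_2\|b-\hat d\|_{\nu[\hat d]}$ for all $\hat d$. Then the queries of the call have expected total gap $\tilde O((a_1+a_2)T\tau)$.*

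*Proof.* Consider the trial of size $N$. For a random pair $(t,x)$ as in the test, let $Z=|\hat d^{(t)}(x)-d(x)|$. Let $V$ be the mean of $Z^2$ given the hypotheses. By Definition 2, $\mathbb EV\le T\tau^2/N$.

There are at most $L$ scales and $\theta\ge1/N$, so the trial makes $\tilde O(N)$ queries. An average residual at scale $a$ is within $a/2$ of $d(x)$, except with probability $2e^{-L}$.

*Failing is unlikely for large $N$.* A pair at scale $a$ fails with probability at most $4V/a^2+2e^{-L}$. Summing over pairs, the trial fails with probability $\tilde O(N_*^2/N^2)$, where $N_*=\beta T\tau\ge1$. Let $P_N$ be the probability of reaching the trial of size $N$. The first size is at most $2N_*$, sizes at most double, and $\min\{1,x^2\}\le x$. Hence $NP_N=\tilde O(N_*)$ for each of the at most $L$ trials.

*Passing certifies accuracy.* If $\mathbb P(Z>2a)>\theta/a^2$ at some scale, the test passes with probability at most $3e^{-L}$. Otherwise, the inequality $Z^2\le4\theta+\sum_a16a^2\mathbf 1\{Z>2a\}$ gives $V\le20L\theta$. A forced return at $N=T$ contributes at most $\tau^2$. Thus the output satisfies

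$$\mathbb E\|d-\hat d\|_{\nu[\hat d]}^2\le\sum_NP_N\Big(\frac{20LN}{T\beta^2}+12L^4e^{-L}\Big)+\tau^2=\tilde O(\tau/\beta).$$

Since $\|b-d\|_\infty\le\tau$ and $\tau^2\le\tau/\beta$, part 1 follows.

For part 2, the trial of size $N$ contributes at most

$$P_N\cdot\tilde O(N)\cdot\Big(a_1/\beta+a_2\tau\big(\sqrt{T/N}+1\big)\Big)=\tilde O\big((a_1+a_2)T\tau\big).\qquad∎$$

### A.4 Analysis of One Round

Call a round *ideal* if it starts from $z\sim G(\cdot\mid h)$ and runs without the safeguard or the limit on queries.

The process $H(\rho)=\rho h+B(\rho)$ is a Brownian motion with covariance $K$ and endpoint $H(1)=h$. With $H_j=H(\rho_j)$, we have $Y_j=H_j+\rho_jb$. Define

$$\zeta_j=b-\hat d_j,\qquad \delta_j=\|\zeta_j\|_{\nu_j[\hat d_j]},\qquad A_j=\mu_j-H_j^\circ,$$

with $\zeta_0=0$ and $\delta_0=0$. Algorithm 2 gives $A_0=0$, $A_j(z)=0$ and

$$A_j=\min\{A_{j-1}+(\rho_j-\rho_{j-1})\zeta_j^\circ,\ \rho_j\zeta_j^\circ\}.$$

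Therefore

$$A_j\le|\zeta_j^\circ|,\qquad-|\zeta_j^\circ|-|\zeta_{j-1}^\circ|\le A_j-A_{j-1}\le|\zeta_j^\circ|. \tag{6}$$

Abbreviate $W_j=W_j[\mu_j]$ and $q_j=q_j[\mu_j]$. The definition of $\nu_j$ gives

$$\|\zeta_j^\circ\|_{q_{j-1}}^2\le6\delta_j^2,\qquad\|\zeta_j^\circ\|_{q_j}^2\le6\delta_j^2. \tag{7}$$

Both (6) and (7) remain valid with any other hypothesis in place of $\hat d_j$.

**Lemma 11 (Accuracy).** *In an ideal round, $\mathbb E\,\mathsf H^2\big(G(\cdot\mid h),G(\cdot\mid\mu_J)\big)=\tilde O(\beta\tau)$.*

*Proof.* Let $\mathbb E_z$ refer to running Anneal from a fixed point $z$, with $h\sim\mathcal N(0,K)$. Expectation in the ideal round is then $\sum_z\mathbb E_z[G(z\mid h)\,\cdot\,]$.

Let $\mathcal F_j$ be generated by $H_1,\dots,H_j$ and by the randomness and noise in the first $j$ calls to Fit. The residuals seen by Fit do not involve $h$, so $A_j$ is $\mathcal F_j$-measurable. The event $\Gamma$ is determined by $H_1$. Under $\mathbb E_z$, the law of $h$ given $\mathcal F_j$ is $\mathcal N(H_j,(1-\rho_j)K)$.

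*Step 1: interpolation.* Define

$$\varphi_j(z,x)=\sqrt{G(z\mid h+A_j)\,G(x\mid h+A_j)},\qquad W_j'=W_j[H_j+A_{j-1}],\qquad q_j'=q_j[H_j+A_{j-1}].$$

Then $\mathbb E_z[\varphi_j^2\mid\mathcal F_j]=W_jq_j(x)$ and $\mathbb E_z[\varphi_{j-1}^2\mid\mathcal F_j]=W_j'q_j'(x)$. Let

$$\sigma_j^2=\frac1{W_j'}\sum_x\mathbb E_z\big[(\varphi_j-\varphi_{j-1})^2\mid\mathcal F_j\big].$$

Apply (4) conditionally on $\mathcal F_j$, with $u=h+A_{j-1}$ and $D=A_j-A_{j-1}$. Together with (6), this gives

$$\min\{1,\sigma_j^2\}\le256\beta^2\Big(\|\zeta_j^\circ\|_{q_j}^2+\|\zeta_j^\circ\|_{q_j'}^2+\|\zeta_{j-1}^\circ\|_{q_j'}^2\Big). \tag{8}$$

Let $S_0$ be the whole space and $S_j=S_{j-1}\cap\Gamma\cap\{\sigma_j\le1\}$. Put $\psi_j=\mathbf 1_{S_j}\varphi_j$ and $I_j=\mathbf 1_{S_{j-1}\cap\Gamma}$. In the norm $\|\psi\|^2=\sum_{z,x}\mathbb E_z\psi(z,x)^2$, we have $\|\psi_0\|=1$ and

$$\|\psi_j-\psi_{j-1}\|^2=\sum_z\mathbb E_z\big[I_jW_j'\min\{1,\sigma_j^2\}\big]+\mathbf 1\{j=1\}\,\mathbb P(\Gamma^c).$$

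*Step 2: the three terms of (8).* We bound each term after multiplying it by $I_jW_j'$ and applying $\sum_z\mathbb E_z$. The weights $I_jW_j'$ and $I_jW_{j-1}$ are determined before the $j$th call to Fit. Each has total mass at most $\|\psi_{j-1}\|^2$.

By (7) and Lemma 10, the first term contributes at most $6\alpha\|\psi_{j-1}\|^2$.

For the second term, the increment $H_j-H_{j-1}$ carries a fraction $L^{-2}$ of the covariance of $h$ given $\mathcal F_{j-1}$. Lemma 8, applied to $\varphi_{j-1}^2$, gives

$$W_j'q_j'(x)\le eW_{j-1}q_{j-1}(x)+\iota(x),\qquad\iota(x)\ge0,\qquad\mathbb E_z\iota(x)\le e^{-L}.$$

On $\Gamma$ we have $|\zeta_j^\circ|\le4L^2+2$. By (7) and Lemma 10, the second term contributes at most $6e\alpha\|\psi_{j-1}\|^2+n^2e^{-L}(4L^2+2)^2$.

The third term vanishes for $j=1$. For $j\ge2$, both $I_j$ and $\zeta_{j-1}$ are $\mathcal F_{j-1}$-measurable, and $\mathbb E_z[W_j'q_j'\mid\mathcal F_{j-1}]=W_{j-1}q_{j-1}$. On $S_{j-1}$ we have $\sigma_{j-1}\le1$, so $W_{j-1}\le4W_{j-1}'$ by the triangle inequality. The third term is thus at most four times the first term of stage $j-1$, and contributes at most $24\alpha\|\psi_{j-2}\|^2$.

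*Step 3: summation.* We have shown that $\|\psi_j-\psi_{j-1}\|\le\kappa\max_{l<j}\|\psi_l\|$ with $\kappa^2=\tilde O(\beta\tau)$. If $J\kappa>1$, the lemma is trivial because $\mathsf H^2\le2$. Otherwise $\|\psi_j\|\le(1+\kappa)^j\le e$, and so $\|\psi_J-\psi_0\|\le eJ\kappa$.

For nonnegative unit vectors $p,p'$ and scalars $s,s'\ge0$,

$$|sp-s'p'|^2\ge s^2(1-\langle p,p'\rangle^2)\ge s^2|p-p'|^2/2.$$

Apply this to $\psi_0(z,\cdot)$ and $\psi_J(z,\cdot)$, with $s^2=G(z\mid h)$. It follows that, in the ideal round,

$$\mathbb E\,\mathsf H^2\big(G(\cdot\mid h),G(\cdot\mid h+A_J)\big)\le2\|\psi_J-\psi_0\|^2=\tilde O(\beta\tau).$$

Finally, $h+A_J$ and $\mu_J$ differ by a constant plus $h-H_J$, whose covariance is at most $e^{-L}K$. By Lemma 9 this difference contributes $\tilde O(1/T)$. ∎

We next bound the regret of a round. Let $Q$ be the total gap of its queries, including the initial queries at $z$. Define

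$$\chi=\begin{cases}1&\text{if }\mathrm{gap}(z)>2L/\beta,\\ \min\{1,\beta Q/T\}&\text{otherwise.}\end{cases}$$

**Lemma 12 (Regret).** *In an ideal round, $\mathbb E\chi=\tilde O(\beta\tau)$.*

*Proof.* Since $\chi\le1$ and $\beta\tau\ge1/T$, we may discard events of probability $\tilde O(1/T)$, including $\Gamma^c$.

The quantity $W_j[H_j]$ is the conditional probability of the sampled $z$ given $H_1,\dots,H_j$. It is below $e^{-L}$ with probability at most $ne^{-L}$. Likewise, $\max h-h(z)>L/\beta$ has probability at most $ne^{-L}$. We may thus assume

$$W_j[H_j]\ge e^{-L}\quad(0\le j\le J),\qquad\mathrm{gap}(z)\le2L/\beta.$$

In particular, $p_z:=\mathbb E\,G(z\mid h)\ge e^{-L}$. The initial queries at $z$ have total gap at most $4L\sqrt T\le4LT\tau$.

*Step 1: gaps are controlled by their conditional means.* Fix $z$ with $p_z\ge e^{-L}$. Let $X=h(z)-h(x)$ and $\Delta(x)=\mathbb E[X\mid z]$. We have $\mathbb E[e^{-\beta X}\mid z]=p_x/p_z\le e^L$. Jensen's inequality gives $\Delta(x)\ge-L/\beta$ and $\mathbb E[X^-\mid z]\le2L/\beta$. Hence $\mathbb E[|X|\mid z]\le\Delta(x)+4L/\beta$.

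Given $z$, the variable $X$ is log-concave by (F1). By (F2), outside an event of probability $ne^{-L}$,

$$\mathrm{gap}(x)\le\mathrm{gap}(z)+CL\big(\Delta(x)+4L/\beta\big)+2\tau\quad\text{for all }x.$$

*Step 2: shrinking the gaps keeps $z$ plausible.* Write $h=K^{1/2}\vartheta$ with $\vartheta$ standard Gaussian, and let $\bar\vartheta=\mathbb E[\vartheta\mid z]$. Then

$$e^{|\bar\vartheta|^2}\le\mathbb E[e^{\langle\bar\vartheta,\vartheta\rangle}\mid z]\le e^{|\bar\vartheta|^2/2}/p_z,$$

so $|\bar\vartheta|^2\le2L$. Let $\lambda\in(0,1]$. Up to a constant, $h+\lambda\Delta$ equals $K^{1/2}(\vartheta-\lambda\bar\vartheta)$. A Gaussian shift and Jensen's inequality give

$$\mathbb E\Big[\frac{G(z\mid h+\lambda\Delta)}{G(z\mid h)}\,\Big|\,z\Big]=\mathbb E\big[e^{-\lambda\langle\bar\vartheta,\vartheta\rangle-\lambda^2|\bar\vartheta|^2/2}\mid z\big]\ge e^{-3\lambda L}.$$

Since $\Delta\ge-L/\beta$ and $\Delta(z)=0$, the variable $U=e^{-\lambda L}G(z\mid h+\lambda\Delta)/G(z\mid h)$ lies in $[0,1]$. Its conditional mean is at least $1-4\lambda L$, and

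$$\mathbb E[U\mid z,H_1,\dots,H_j]=e^{-\lambda L}\,W_j[H_j+\lambda\Delta]/W_j[H_j].$$

Apply Doob's maximal inequality to the conditional expectations of $1-U$. Except with probability $8\lambda L$, we obtain

$$W_j[H_j+\lambda\Delta]\ge W_j[H_j]/2\quad\text{for all }0\le j\le J.$$

Let $\lambda_*$ be the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ with this property. Then $\mathbb P(\lambda_*=\lambda\mid z)\le16\lambda L$, and we may discard the event $\lambda_*<1/T$.

*Step 3: every query distribution has small regret.* Let $A(z)=0$ and $q=q_j[H_j+A]$. By (3) and $W_j[\cdot]\le1$,

$$e^{-L}/2\le W_j[H_j+\lambda_*\Delta]\le\exp\big(-\beta\langle q,\lambda_*\Delta-A\rangle\big).$$

Thus $\langle q,\Delta\rangle\le\lambda_*^{-1}(\langle q,A\rangle+2L/\beta)$. Apply this to the last two components of $\nu_j[\hat d]$, bound $\langle q,A\rangle$ by (6) and (7), and use Step 1. For every $\hat d$,

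$$\langle\nu_j[\hat d],\mathrm{gap}\rangle\le\tilde O(1/\lambda_*)\Big(1/\beta+\delta_{j-1}+\|b-\hat d\|_{\nu_j[\hat d]}\Big).$$

Now condition on $z$ and the whole path $H$. These determine $\lambda_*$ and all the discarded events. Part 1 of Lemma 10 gives $\mathbb E[\beta\delta_{j-1}\mid z,H]\le\beta\sqrt\alpha=\tilde O(1)$. Part 2, summed over the $J$ stages, then gives $\mathbb E[Q\mid z,H]=\tilde O(T\tau/\lambda_*)$. Summing over the at most $L$ remaining values of $\lambda_*$,

$$\mathbb E\chi\le\tilde O(1/T)+\sum_\lambda16\lambda L\cdot\tilde O(\beta\tau/\lambda)=\tilde O(\beta\tau).\qquad∎$$

### A.5 Proof of Theorem 3

Consider the process that runs all rounds, ignoring the safeguard and the limit on queries. The actual run agrees with it until one of these intervenes. There are $\tilde O(1)$ rounds. Let $i^*$ be the largest index with $\beta_{i^*}\le1/\tau$, and let $Q_i,\chi_i$ be the quantities of Lemma 12 for round $i$.

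*Step 1: actual rounds are close to ideal rounds.* Let $\mathsf h_i$ be the Hellinger distance between the law of $(h,z_i)$ and the law of $(h,z)$ with $z\sim G_{\beta_i}(\cdot\mid h)$. By Lemma 9, $\mathsf h_1^2=\tilde O(1/T)=\tilde O(\beta_1\tau)$.

Each round uses fresh randomness, so it is a Markov kernel applied to $(h,z_i)$. Data processing, the triangle inequality, and Lemmas 9 and 11 give $\mathsf h_{i+1}\le\mathsf h_i+\tilde O(\sqrt{\beta_i\tau})$. Hence $\mathsf h_i^2=\tilde O(\beta_i\tau)$ for $i\le i^*$.

For $0\le\chi\le1$, the triangle inequality in $L^2$ gives $\sqrt{\mathbb E_P\chi}\le\sqrt{\mathbb E_{P'}\chi}+\mathsf H(P,P')$. By Lemma 12,

$$\mathbb E\chi_i=\tilde O(\beta_i\tau)\qquad(i\le i^*).$$

*Step 2: the safeguard limits the cost of a failure.* Assume that $\|f\|_\infty\le L$. Assume also that, among the $T$ queries, the noise summed over any $t$ consecutive ones is at most $\sqrt{2Lt}$ in absolute value. The complementary event has probability $O((T^2+n)e^{-L})$ and contributes $\tilde O(1)$ by Cauchy–Schwarz.

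The value $\bar y-L/\beta_i$ in Algorithm 1 then lies in $[f(z_i)-2L/\beta_i,f(z_i)]$. In particular $v\le f(\hat x)\le f^*$ whenever $\hat x$ is defined.

Let $i_0$ be the first $i\le i^*$ with $\chi_i=1$, and let $i_0=i^*+1$ if there is none. In a round $i<i_0$, the safeguard's sum never exceeds $T/\beta_i+\sqrt{2LT}\le LT/\beta_i$. The safeguard is therefore not triggered, and the round costs at most $Q_i=T\chi_i/\beta_i$.

We claim that all later queries have total gap $\tilde O(T/\beta_{i_0})$. For $i_0=1$, this follows from the trivial bound $2LT$. For $i_0>1$, round $i_0-1$ leaves $v\ge f^*-4L/\beta_{i_0-1}$, and $v$ never decreases. In each round $i\ge i_0$, the safeguard ensures

$$\sum_t\big(v_i-f(x_t)\big)\le LT/\beta_i+\sqrt{2LT}+2L,$$

where the last term covers the final query of the round. Queries at $\hat x$ have value at least $v$. Summing proves the claim.

Since $1/\beta_{i^*+1}<\tau$, we conclude that

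$$\sum_t\mathrm{gap}(x_t)\le\tilde O\Big(T\tau+\sum_{i\le i^*}T\chi_i/\beta_i\Big).$$

By Step 1, the right side has expectation $\tilde O(T\tau)$.

*Step 3: removing the conditioning.* Unconditionally, $\tilde g-d=H_1/\rho_1+r$ is a centered Gaussian vector with covariance at most $L^2k$. Hence $\mathbb P(\Gamma^c)\le2T^{-2}$. By Markov's inequality, the requirement $\mathbb P(\Gamma^c\mid b,r,\omega)\le1/T$ fails with probability at most $2/T$.

For every $(b,r,\omega)$, the expected total gap is at most $2T(\mathbb E\|h\|_\infty+\|r\|_\infty)$. If $\tau>1$, this is already $\tilde O(T\tau)$. If $\tau\le1$, it is $\tilde O(T)$, so the exceptional event contributes $\tilde O(1)$.

Averaging, and using $\mathbb E\|r\|_\infty\le s_{\mathcal L}\sqrt{2\log(2n)}$, proves the first bound of the theorem. The second follows from

$$R=(\Lambda/\lambda_m-T)f^*+\sum_t\mathrm{gap}(x_t),$$

because $0\le\Lambda/\lambda_m-T\le\Lambda_{\mathcal L}/\lambda_m+1$ and $\mathbb Ef^*\le\sqrt{2\log n}$. ∎

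### A.6 Proofs of Corollaries 4 and 5

We use one oracle for both corollaries. An *expert* $c$ consists of an offset $u_c$, computed from $(\tilde g,\omega)$, and a kernel $\Sigma_c$. It runs the forecaster of (F4) on the outcomes minus $u_c(x_t)$, using the rows of $\Sigma_c^{1/2}$ as features. It then adds $u_c$ back and clips to $\tilde g\pm L^2$. The oracle aggregates the experts by (F5), with $Y=2L^2$ and prior $w$.

**Lemma 13.** *Suppose that $d-u_c=u+u'$ for some $c$, where $u\sim\mathcal N(0,\Sigma_c)$, $\max_x\Sigma_c(x,x)\le L^2$ and $\|u'\|_\infty\le a\le1$. Then this oracle has error*

$$\mathrm{Est}=\tilde O\big(1+\gamma_T(\Sigma_c)+\log(1/w_c)+Ta^2\big).$$

*Proof.* Let $\gamma=\gamma_T(\Sigma_c)$. Imagine $T$ unit-noise observations of $u$, each at a point of largest posterior variance. Posterior variances only decrease. By the chain rule for information gain, the largest remaining variance $s^2$ satisfies

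$$\frac{s^2}{1+s^2}\le\log(1+s^2)\le\frac{2\gamma}T. \tag{9}$$

Write the posterior mean as $\Sigma_c^{1/2}\bar\vartheta$. The nonzero eigenvalues of $\operatorname{Cov}(\bar\vartheta)$ are $\lambda/(1+\lambda)$, where $\lambda$ runs over the nonzero eigenvalues of the kernel matrix of these $T$ points. This covariance therefore has norm at most $1$ and trace at most $2\gamma$.

Set $\upsilon=d-u_c-\Sigma_c^{1/2}\bar\vartheta$. With probability at least $1-T^{-2}$, there is thus a vector $\bar\vartheta$ for which

$$|\bar\vartheta|^2=\tilde O(1+\gamma),\qquad\|\upsilon\|_\infty^2=\tilde O(\gamma/T+a^2),\qquad\|u\|_\infty,\ \|\tilde g-d\|_\infty\le L\sqrt{2L}.$$

Fix such a realization, and let $o_t=d(x_t)+\xi_t$. If all $|\xi_t|\le\sqrt{2L}$, the outcomes lie in $\tilde g\pm L^2$, so clipping does not increase the loss. Then (F4) and (F5) give, for any sequence of points,

$$\sum_t\Big[\big(\hat d^{(t)}(x_t)-o_t\big)^2-\big(\upsilon(x_t)+\xi_t\big)^2\Big]\le\tilde O\big(1+\gamma+\log(1/w_c)\big).$$

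The remaining noise event has probability at most $2Te^{-L}$. It adds at most $\tilde O(1)$ to the expectation of the left side, by Cauchy–Schwarz. That expectation equals

$$\mathbb E\sum_t\Big[\big(\hat d^{(t)}(x_t)-d(x_t)\big)^2-\upsilon(x_t)^2\Big],$$

and the lemma follows. ∎

*Proof of Corollary 4.* Under law $c$, the triple $(d,g,\omega)$ is jointly Gaussian, and $(g,\omega)$ carries the same information as $\mathbf y$. Write $\mathbb E[d\mid g,\omega]=Pg+P'\omega+p_0$. Since $d=g-f$, the error of this predictor has covariance $k_c$. By (1), the error is $-Ph$ plus a function of $(b,r,\omega)$. Independence therefore gives $PKP^\top\preceq k_c$.

The vector $\tilde g$ is $g$ plus independent Gaussian noise of covariance $(L^2-1)K$. With $u_c=P\tilde g+P'\omega+p_0$, we get $d-u_c\sim\mathcal N(0,\Sigma_c)$, where

$$\Sigma_c=k_c+(L^2-1)PKP^\top\preceq L^2k_c.$$

Give this expert weight $w_c/2$. Give weight $1/2$ to one more expert, with offset $\tilde g$ and kernel $L^2K+\operatorname{Cov}(r)\preceq L^2k$. For every bias, $d-\tilde g$ is centered Gaussian with that kernel. Both parts now follow from Lemma 13 and Theorem 3. ∎

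*Proof of Corollary 5.* Use the elements of $\mathcal H$ as offsets, with zero kernels and uniform weights. Here $d=\varepsilon_1$ and $s_{\mathcal L}=0$. If the approximation error is at most one, apply Lemma 13 and Theorem 3. Otherwise the bound is trivial. ∎

### A.7 Proof of Proposition 6

Let the values of $f$ be independent $\mathcal N(0,a^2)$, with

$$a^2=\min\Big\{1,\frac{n-1}{64T\log n}\Big\}.$$

Let $x^*$ be the maximizer and $f_{(2)}$ the second largest value. Obtain $g$ from $f$ by replacing $f(x^*)$ with a fresh $\mathcal N(0,a^2)$ variable conditioned to be below $f_{(2)}$.

Given the top two values of $f$ and their locations, the $n-1$ nonmaximal entries of $g$ are i.i.d. Hence, given $(g,f^*)$, the point $x^*$ is uniform over those $n-1$ locations.

For large $n$, all entries of $f$ and $g$ are at most $2a\sqrt{\log n}$ in absolute value, with probability $1-o(1)$. The hazard rate of the standard Gaussian at $t$ is at most $1+t^+$. So, given $f_{(2)}\le2a\sqrt{\log n}$, we have $f^*-f_{(2)}\ge a/(10\sqrt{\log n})$ with probability at least $0.7$. Both events are determined by $(g,f^*)$, and they hold together with probability at least $1/2$. Fix such a pair $(g,f^*)$.

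Let $N_x$ count the queries at $x$. Let $\mathbb P_0$ be the law of the run when the mean rewards are $g$, and $\mathbb P_x$ its law when the mean at $x$ is raised to $f^*$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le8a^2\log n\cdot\mathbb E_0N_x$. Pinsker's inequality and Jensen's inequality give

$$\frac1{n-1}\sum_x\mathbb E_xN_x\le\frac T{n-1}+T\sqrt{\frac{4a^2T\log n}{n-1}}\le\frac T2,$$

where the sum runs over the $n-1$ possible locations of $x^*$.

In expectation, at least half of the queries therefore miss $x^*$, and each miss has gap at least $f^*-f_{(2)}$. The expected total gap is at least

$$\frac{aT}{40\sqrt{\log n}}=\Omega\Big(\frac{\min\{T,\sqrt{nT}\}}{\log n}\Big).\qquad∎$$
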